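# A sharp K^{1/8} heterogeneity threshold for fluctuation-driven oscillations in the mean field of balanced neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear Fokker–Planck equation derived by di Volo, Segneri, Goldobin, Politi and Torcini for a sparse balanced inhibitory network of quadratic integrate-and-fire neurons. The in-degrees are Lorentzian, with median $K$ and half-width $\Delta_0\sqrt K$. For large $K$ we find an explicit critical heterogeneity $\Delta_c\propto K^{1/8}$. Fix $\eta>0$. For $\Delta_0$ between a power of $\log K$ and $(1-\eta)\Delta_c$, we prove that a stable periodic solution coexists with a stable asynchronous state, and we determine its period, mean rate and burst height. For $(1+\eta)\Delta_c\le\Delta_0\le K^{1/5}$, the asynchronous state attracts all Lorentzian data whose energy is at most a small power of $K$. It also attracts every global solution with bounded firing rate whose inverse rate and initial distortion from a Lorentzian are at most that power. The oscillations found below $\Delta_c$ lie in this last class, so within it the threshold is sharp.

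**Disorder in the number of inputs per neuron tends to desynchronize a balanced network, while the fluctuations generated by the network can sustain a rhythm. We compute, in a mean-field description at large connectivity, where one effect overtakes the other. The fluctuations act through a resonance at which half of the population fires in each burst. This lets the rhythm survive heterogeneity far beyond the level that stabilizes the asynchronous state.**

## I. Introduction

Balanced networks are a standard explanation of irregular cortical firing [1], but they can also produce collective oscillations (COs) [2]. For sparse inhibitory networks of quadratic integrate-and-fire (QIF) neurons, the Ott–Antonsen reduction [3,4] misses the COs seen in simulations [5]. Di Volo et al. [6] recovered them by including the endogenous current fluctuations in a Fokker–Planck equation (FPE).

That work leaves open how much structural heterogeneity the COs can withstand at large in-degree. At the parameters simulated in [6], they disappear through a supercritical Hopf bifurcation. A reduction to two circular cumulants [7] predicts bistability instead, which was attributed to the truncation. For homogeneous networks, [6] also proposes that the frequency and mean rate grow as $K^{1/4}$ and the burst height as $K^{1/2}$, and asks for a more rigorous derivation.

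The closest later work is that of Feld, Hartmann and Torcini [8]. They simulated globally coupled QIF neurons with additive noise and Lorentzian couplings, together with truncated pseudo-cumulant models [9]. They observed two clusters firing in alternation and coexisting with the asynchronous state, and located the end of this regime numerically. Shot-noise corrections to the homogeneous FPE are studied in [10]. Periodic solutions of other nonlinear FPEs have been constructed rigorously; see [11] and the survey [12]. We know of no earlier derivation of the heterogeneity threshold at large $K$, formal or rigorous.

Here we obtain this threshold, with its constant, for the untruncated FPE of [6]. The transition is not a loss of stability of the asynchronous state, which is stable on both sides of it. Below the threshold the FPE is bistable over a range of $\Delta_0$ that diverges with $K$, and the COs obey the three scaling laws above.

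Section II defines the model and states the results. Section III rewrites the FPE in a moving frame. Section IV treats the asynchronous state and Section V the COs. Section VI discusses the scope of the results, and Appendix A contains the estimates on the noiseless orbits.

## II. Methods

### A. The model

Between inputs, each neuron obeys $\dot V=V^2+I$ with $I=i_0\sqrt K$. Each incoming spike lowers $V$ by $g_0/\sqrt K$. Put $\zeta(V)=(V-i)/(V+i)$. The mean-field state is a sequence $(z_m)_{m\ge1}$, or equivalently the real density

$$P(V)=\frac{1+2\,\mathrm{Re}\sum_{m\ge1} z_m\zeta^{-m}}{\pi(1+V^2)},\qquad z_m=\langle\zeta^m\rangle ,$$

where brackets denote integration against $P$. The FPE is

$$\frac{d}{dt}\langle f\rangle=\big\langle (V^2+A)\,\partial_Vf+D\,\partial_V^2f\big\rangle,\qquad f=\zeta^m,\quad m\ge1, \tag{1}$$

with

$$A=\sqrt K(i_0-g_0\nu)+i\Delta_0g_0\nu,\qquad D=\frac{\mathcal Fg_0^2\nu}{2}\Big(1-\frac{i\Delta_0}{\sqrt K}\Big),\qquad \nu=\lim_{V\to\infty}V^2P .$$

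Up to the sign $(-1)^m$ in $z_m$, this is the hierarchy for the Kuramoto–Daido parameters in Section III A of [6]. The imaginary parts come from the residue average over the in-degrees performed there. We take (1) as the model. The Fano factor $\mathcal F$ is $1$ in the Poisson approximation and $CV^2$ in the renewal approximation.

The positive numbers $i_0,g_0,\mathcal F$ are fixed, and constants may depend on them. We write $\nu_0=i_0/g_0$.

### B. Indicators

Let $\|z\|_k^2=\sum_{m\ge1}m^{2k}|z_m|^2$. A *solution* has $\nu>0$ and is locally bounded in $\|\cdot\|_5$. An orbit is *stable* if solutions starting close enough to it in $\|\cdot\|_5$ are global, and in $\|\cdot\|_3$ stay close to it and approach it exponentially.

A *frame* is a pair $v\in\mathbb R$, $w>0$. The *shape* of the state in that frame is

$$c_m=\Big\langle\zeta\Big(\frac{V-v}{w}\Big)^m\Big\rangle,\qquad m\ge1 .$$

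The shape vanishes exactly when $P$ is the Lorentzian with centre $v$ and half-width $w=\pi\nu$. The *energy* of this Lorentzian is

$$h=\frac{\nu_0}{\nu}\Big(1+\frac{v^2+\pi^2\nu^2}{I}\Big)+\log\frac{\nu}{\nu_0}-1 . \tag{2}$$

### C. Main results

For $b>0$ and $0\le s\le1$, set

$$\Phi_b(s)=4\int_0^s\frac{d\sigma}{\sqrt{1-\sigma^2-2b^{-2}\log\sigma}} .$$

As $b$ goes from $0$ to $\infty$, $\Phi_b(1)$ increases from $0$ to $2\pi$ with positive derivative. Define $b_*$ by $\Phi_{b_*}(1)=\pi$, and put

$$\kappa=2\int_0^1\sin\Phi_{b_*}(s)\,\frac{ds}{s}>0,\qquad
\boxed{\ \Delta_c=\Big(\frac{\kappa\mathcal F}{8\pi}\Big)^{1/2}\Big(\frac{g_0^2}{i_0}\Big)^{1/4}K^{1/8}\ } \tag{3}$$

Numerical quadrature gives $b_*^2\approx0.55$, $\kappa\approx2.46$ and $(\kappa/8\pi)^{1/2}\approx0.31$. The proofs do not use these values.

There are absolute constants $C_0,\eta_0>0$, and a constant $\Delta_1$ independent of $K$, such that the following hold for each $\eta\in(0,1)$ and all sufficiently large $K$.

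**Theorem 1 (asynchronous state).** *If $\Delta_1\le\Delta_0\le K^{1/5}$, then (1) has a stable stationary solution with rate $\nu_0+O(\Delta_0^{-1}+\Delta_0K^{-1/4})$.*

**Theorem 2 (above the threshold).** *If $(1+\eta)\Delta_c\le\Delta_0\le K^{1/5}$, the following solutions converge exponentially to that state in $\|\cdot\|_3$.*

*(i) Every solution starting from a Lorentzian of energy $h\le K^{\eta_0}$. These solutions are global.*

*(ii) Every global solution with $\inf\nu\ge K^{-\eta_0}$ and $\sup\nu<\infty$ whose initial shape satisfies $\|c\|_5\le K^{\eta_0}$ in some frame.*

**Theorem 3 (below the threshold).** *If $(\log K)^{C_0}\le\Delta_0\le(1-\eta)\Delta_c$, then (1) has a stable periodic solution. Uniformly in this range, as $K\to\infty$, its frequency $\nu_{CO}$, mean rate $\bar\nu$ and extreme rates satisfy*

$$\nu_{CO}\sim\frac{\sqrt{i_0}}{\pi}K^{1/4},\qquad \frac{\bar\nu}{\nu_{CO}}\to\frac12,\qquad \max\nu\sim\frac{b_*^2g_0}{\pi^2}K^{1/2},\qquad \min\nu\sim\frac{2\nu_0}{\log K}. \tag{4}$$

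*In a suitable moving frame its shape tends to zero in $\|\cdot\|_5$.*

These COs satisfy the conditions on rate and shape in Theorem 2(ii). That class therefore contains a stable oscillation just below $\Delta_c$, and only convergent solutions just above it.

## III. Mean-field dynamics in a moving frame

### A. Fokker–Planck formulation

Measure $V$ in units of $\sqrt I$ and $t$ in units of $1/\sqrt I$, and let $r=\pi\nu/\sqrt I$. Then $A=1-jr+i\gamma r$ and $D=(\gamma\varepsilon/j)(1-i\gamma/j)\,r$, where

$$j=\frac{g_0K^{1/4}}{\pi\sqrt{i_0}},\qquad \gamma=\frac{\Delta_0g_0}{\pi\sqrt{i_0}K^{1/4}},\qquad \varepsilon=\frac{\mathcal Fg_0^2}{2\pi i_0\Delta_0}.$$

The product $\gamma\varepsilon j$ is constant, so $1/j=O(\gamma\varepsilon)$. Moreover

$$\theta:=\frac\varepsilon\gamma=\theta_c\Big(\frac{\Delta_c}{\Delta_0}\Big)^2,\qquad \theta_c:=\frac{4\pi}{\kappa}. \tag{5}$$

We separate a Möbius motion from a shape, as in [13,14]. Set $c_0=0$ and let $e_m$ be the unit sequences. The operators $\frac1{2i}(1+Z^2)\partial_Z$, $Z\partial_Z$ and $\partial_Z$ act on the moments $\langle\zeta(Z)^m\rangle$ as

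$$(Nc)_m=mc_m,\qquad (Xc)_m=\tfrac m2(c_{m-1}-c_{m+1}),\qquad (Yc)_m=\tfrac m{2i}(c_{m-1}-2c_m+c_{m+1}).$$

Put $B=iY-X$, so that $(Bc)_m=m(c_{m+1}-c_m)$. Note that $Y^2e_0=(e_1-e_2)/2$.

In any frame $r=nw$, where $n=1+\rho$ and $\rho=2\,\mathrm{Re}\sum c_m$. Write the motion of the frame as

$$\dot w=(2v+\gamma n+\alpha)w,\qquad \dot v=v^2+1-jr-w^2+\beta w, \tag{6}$$

with real $\alpha,\beta$ at our disposal. The drift of $Z=(V-v)/w$ is then $w(1+Z^2)+\gamma n(i-Z)-\alpha Z-\beta$. Each $\zeta(Z)^m$ is a geometrically convergent power series in $\zeta(V)$, so (1) applies to it and gives

$$\dot c=2iwNc+\gamma nBc+(dY^2-\alpha X-\beta Y)(e_0+c),\qquad d=\frac{\gamma\varepsilon n}{jw}\Big(1-\frac{i\gamma}j\Big). \tag{7}$$

A frame is *centred* if $c_1=0$; this is the conformal barycentre of [15]. At $c=0$, the derivative of $c_1$ with respect to the frame is invertible. Hence, if $\|c\|_5$ is small in some frame, there is a unique centred frame nearby. It depends continuously on the state, and passing to it increases $\|c\|_5$ by at most a constant factor. The frame stays centred when

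$$\alpha(1-c_2)-i\beta(1+c_2)=2\gamma nc_2+d(1+3c_2-c_3). \tag{8}$$

For small $c$ this determines $\alpha,\beta=O(\gamma|c_2|+|d|)$. Frames are centred unless stated otherwise.

Finally introduce

$$q=\log(jw),\qquad a=e^{-q/2},\qquad b=e^{q/2}/j,\qquad p=av,\qquad dt=a\,d\tau,$$

and $U(q)=e^{-q}+q-1+j^{-2}e^q$. With a prime denoting $d/d\tau$, equations (6) become

$$q'=2p+a(\gamma n+\alpha),\qquad p'=-U_q-\rho+\frac\beta j-\frac{ap}2(\gamma n+\alpha). \tag{9}$$

Here $U_q=1-a^2+b^2$, $aw=b$ and $\nu=\nu_0ne^q$. The energy $h=p^2+U(q)$ agrees with (2) when $c=0$.

### B. Decay of the shape

For $k\in\{1,3,5\}$, finitely supported $f$ with $f_0=0$, and $|d|\le2\,\mathrm{Re}\,d$, we have

$$\begin{gathered}\mathrm{Re}(Bf,f)_k\le-\tfrac12\|f\|_k^2,\qquad |\mathrm{Re}(Xf,f)_k|+|\mathrm{Re}(Yf,f)_k|\le C\|f\|_k^2,\\ \mathrm{Re}(dY^2f,f)_k\le C|d|\,\|f\|_k^2 .\end{gathered} \tag{10}$$

Indeed, the first quantity is at most $\frac12\sum[(m-1)^{2k+1}-m^{2k+1}]|f_m|^2$. In an orthonormal basis, $X+X^*$ and $Y+Y^*$ are tridiagonal with bounded entries, which gives the second bound. It also shows that the third quantity is at most $-\mathrm{Re}\,d\,\|Yf\|_k^2+C|d|\|Yf\|_k\|f\|_k$, which gives the third.

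Since $iY=B+X$, these bounds also apply to (1) in a fixed frame. Truncation in $m$ then gives local existence, and a difference estimate in $\|\cdot\|_1$ gives uniqueness. A solution continues while $\|z\|_5$ and $1/\nu$ stay bounded. The same truncation justifies the differential inequalities below in integrated form.

**Lemma 1.** *Let $c^\perp=(c_m)_{m\ge3}$. While $\|c\|_5+\varepsilon a^2$ is below a small absolute constant,*

$$\|c\|_5'\le\gamma a\big(-\tfrac14\|c\|_5+C\varepsilon a^2\big),\qquad
\|c^\perp\|_5'\le\gamma a\big(-\tfrac14\|c^\perp\|_5+C(\|c\|_5+\varepsilon a^2)\|c\|_5\big).$$

*Proof.* Apply (10) to (7). The term $2iwNc$ is skew, and $Xe_0$ and $Ye_0$ are multiples of $e_1$, which is orthogonal to $c$. So $c$ is forced only by $dY^2e_0$, and $c^\perp$ only by $c_2(dY^2-\alpha X-\beta Y)e_2$. ∎

Suppose $h\le H$, so that $a^2\le CH$, and suppose $\varepsilon H$ is small. For any sufficiently large $C_1$, and then any sufficiently large $C_2$, the bounds

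$$\|c\|_5\le C_1\varepsilon H,\qquad \|c^\perp\|_5\le C_2\varepsilon^2H^2 \tag{11}$$

persist once they hold. A solution with small shape that keeps $h\le H$ eventually satisfies them.

We write $\tilde O(x)$ for $O(H^\ell x)$ with some absolute exponent $\ell$. Below, $H$ is of order $K^{\eta_0}$ or $\log K$. The constants $\eta_0$ and $C_0$ are chosen so that the finitely many terms $\tilde O((\varepsilon+\gamma)^{1/4})$ that occur tend to zero.

### C. The Ott–Antonsen orbits

Without noise and heterogeneity, Lorentzian states obey $q'=2p$, $p'=-U_q$. The potential is convex, and each orbit describes a periodic train of bursts. Start the orbit of energy $h$ at its lowest $q$, put $\phi(\tau)=4\int_0^\tau b$, and define

$$\Omega=4\oint b\,d\tau,\quad T=\oint a\,d\tau,\quad L=2\oint ap^2d\tau,\quad M=\oint a^3e^{-i\phi}d\tau,\quad G=-4\oint pe^{i\phi}d\tau .$$

Thus $T$ is the period in the time $t$, and $\Omega/4\pi$ is the fraction of neurons that fire in one burst.

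**Lemma 2.** *Let $h,j\ge2$.*

*(a) For $h\le H$, the period in $\tau$ is $O(\sqrt H)$. Over two periods, the derivatives of the flow up to order three are $\tilde O(1)$. So are $\Omega,T,L,M,G$ and their first derivatives in $h$.*

*(b) As $h\to\infty$, uniformly in $j$, we have $T\to\pi$, $L/h\to\pi$ and $h^{-1}\oint a^3d\tau\to\pi/2$.*

*(c) $0<\Omega\le4\pi\,(1+\frac1{2h})^{-1/2}$.*

*(d) For large $j$ there is $h_*=2\log j+O(1)$ with $\Omega(h_*)=2\pi$. As $j\to\infty$, $\Omega(h)\to2\pi$ if and only if $h-h_*\to0$. In that case $\Omega_h$ tends to a positive constant, and*

$$M/h\to\pi/2,\qquad G=-4i\kappa+o(1)+O(h|\Omega-2\pi|).$$

The proof is in Appendix A.

### D. The effect of one burst

Assume (11) and put $c_2=\varepsilon u$. Equations (7)–(9) give $\rho=2\varepsilon\,\mathrm{Re}\,u+\tilde O(\varepsilon^2)$ and

$$\begin{aligned}
q'&=2p+\gamma a+\tilde O(\gamma\varepsilon),\\
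p'&=-U_q-\rho-\tfrac12\gamma ap+\tilde O(\gamma\varepsilon),\\
u'&=4ibu-\gamma\big(2au+\tfrac12a^3\big)+\tilde O(\gamma\varepsilon).
\end{aligned} \tag{12}$$

In particular, $h'=-2p\rho+\gamma a(U_q-p^2)+\tilde O(\gamma\varepsilon)$.

Let $\Psi_\tau$ be the flow of (12) at $\gamma=\varepsilon=0$. If a perturbed solution is written as $\Psi_\tau(x_0(\tau))$, then $x_0'$ equals $(D\Psi_\tau)^{-1}$ applied to the perturbation. By Lemma 2(a), a perturbation of size $\tilde O(\varepsilon+\gamma)$ in $C^l$, $l\le2$, changes the flow over one period by $\tilde O(\varepsilon+\gamma)$ in $C^l$. The same holds for the return time to the section $\{p=0,\ q<0\}$, on which $|U_q|\ge1$ when $h\ge2$.

Integrate $h'$ and $(ue^{-4i\int b})'$ over one return. Along unperturbed orbits $(ap)'=-ap^2-aU_q$, so $\oint a(U_q-p^2)d\tau=-L$. We obtain

$$\begin{aligned}
h_+&=h+\varepsilon\,\mathrm{Re}(Gu)-\gamma L+\tilde O((\varepsilon+\gamma)^2),\\
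u_+&=e^{i\phi_+}\Big[u-\gamma\big(2Tu+\tfrac12M\big)+\tilde O(\gamma(\varepsilon+\gamma))\Big],
\end{aligned} \tag{13}$$

where $\phi_+=\Omega(h)+\tilde O(\varepsilon+\gamma)$ is real.

Heterogeneity thus removes the energy $\gamma L$ at each burst, while the fluctuations add $-\gamma M/2$ to the second harmonic $u$. These additions accumulate coherently when $\Omega=2\pi$, and $u$ then returns energy through $G$.

## IV. The asynchronous state

### A. Existence and stability

In Theorem 1, both $\varepsilon$ and $\gamma$ are small. For $\|c\|_5\le C_1\varepsilon$, the implicit function theorem solves $q'=p'=0$, with $q,p=O(\varepsilon+\gamma)$ continuous in $c$. Insert this solution in (7), truncated to finitely many modes. By Lemma 1 the resulting vector field points inward on the sphere $\|c\|_5=C_1\varepsilon$, so it has a zero. The ball is compact in $\|\cdot\|_3$. Removing the truncation therefore gives a stationary state $(q_0,p_0,c^0)$ with the stated rate.

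The next lemma completes the proof of Theorem 1.

**Lemma 3.** *For each $h_1>0$ there is $\delta_1>0$ with the following property. If $\varepsilon,\gamma\le\delta_1$, the stationary state is stable and exponentially attracts all data with $h\le h_1$ and $\|c\|_5\le\delta_1$.*

*Proof.* Constants may depend on $h_1$. While $h\le h_1+1$, Lemma 1 gives $\|c\|_5\le C\delta_1$, and $b\le C/j\le C\gamma\delta_1$. Let the prefix $\delta$ denote the difference from the stationary value, and put $x=|\delta q|+|\delta p|$ and $f=\|\delta c\|_3$. Subtracting the stationary equations gives

$$\begin{aligned}
\delta q'&=2\delta p+\gamma\,\delta a+\gamma\,O(f+\delta_1x),\\
\delta p'&=-\delta U_q-\delta\rho-\tfrac12\gamma a\,\delta p+\gamma\,O(f+\delta_1x),\\
f'&\le-\tfrac14\gamma af+C\gamma\delta_1(x+f),\qquad |\delta\rho'|\le C\gamma(f+\delta_1x).
\end{aligned}$$

In the last line we used (10) and $|\delta\rho'|\le C\|\delta c'\|_1$. The differences of coefficients either act on $c^0$, with $\|c^0\|_5\le C\delta_1$, or carry the factor $\varepsilon$ in $d$.

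Consider

$$E=\delta p^2+U(q)-U(q_0)-U_q(q_0)\,\delta q+\delta q\,\delta\rho+C_3f^2 .$$

In $E'$ the terms without a factor $\gamma$ cancel. Since $a$ decreases and $U_q$ increases with $q$, we have $\delta a\,\delta U_q\le-\delta q^2/C$. Hence

$$E'/\gamma\le-x^2/C+C(xf+f^2)-C_3f^2/C+C(1+C_3)\delta_1(x^2+f^2).$$

Choose $C_3$ large and then $\delta_1$ small. Then $E$ is comparable to $x^2+f^2$, and $E'\le-\gamma E/C$. Also $E=h+O(\delta_1)$, so $h$ never reaches $h_1+1$. ∎

### B. A Lyapunov function above the threshold

Assume the hypothesis of Theorem 2. Then $\theta\le\theta_c(1+\eta)^{-2}$, so $\varepsilon=O(\gamma)$, and $\gamma=O(K^{-1/20})$. Let $H$ be a large constant times $K^{\eta_0}$.

Fix a Lipschitz function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define the following functions of $h$:

$$\chi=\chi_0\big(H^2|e^{i\Omega}-1|\big),\qquad W=\frac{\theta hG}{32}-\overline M,\qquad \mu=-\frac{(1-\chi)W}{e^{i\Omega}-1}.$$

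Both $\mu$ and its Lipschitz constant are $\tilde O(1)$. On the section, put

$$\Lambda=\frac{h^2}{64}+|u|^2+\gamma\,\mathrm{Re}(\mu u).$$

**Lemma 4.** *There are an absolute constant $h_0$ and a constant $c_\eta>0$ such that, for large $K$, $\Lambda_+\le\Lambda-c_\eta\gamma$ whenever $h_0\le h\le H-1$ and (11) holds.*

*Proof.* By (13), the last term of $\Lambda$ changes by $-\gamma(1-\chi)\mathrm{Re}(Wu)+\tilde O(\gamma^2)$. Therefore

$$\begin{aligned}\frac{\Lambda_+-\Lambda}{\gamma}&=-\frac{hL}{32}-4T|u|^2+\chi\,\mathrm{Re}(Wu)+\tilde O(\gamma)\\&\le-\frac{hL}{32}+\frac{\chi|W|^2}{16T}+o(1).\end{aligned} \tag{14}$$

If $\chi=0$, Lemma 2(b) finishes the proof. Otherwise $\Omega$ is within $O(H^{-2})$ of a multiple of $2\pi$. By Lemma 2(c), this multiple is $0$ or $2\pi$.

In the first case,

$$G=-4\oint p\,(e^{i\phi}-1)\,d\tau=O(H^{-1}),$$

because $\oint|p|\,d\tau=O(H)$. Thus $|W|\le\oint a^3d\tau+O(1)$. By Lemma 2(b), the right side of (14) is at most $-h^2/32$ once $h_0$ and $K$ are large, since $\pi/32-\pi/64>1/32$.

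In the second case, Lemma 2(d) gives $h\to\infty$ and

$$\frac Wh=-\frac{i\theta\kappa}8-\frac\pi2+o(1)=-\frac\pi2\Big(1+\frac{i\theta}{\theta_c}\Big)+o(1).$$

The right side of (14) is then at most

$$-\frac{\pi h^2}{64}\Big(1-\frac{\theta^2}{\theta_c^2}+o(1)\Big),$$

and $\theta/\theta_c\le(1+\eta)^{-2}$. ∎

*Proof of Theorem 2(i).* If $h(0)\le h_0+1$, apply Lemma 3. Otherwise (11) holds initially because $c=0$, and the solution reaches the section with $h=h(0)+o(1)$ and $u=o(1)$. The decrease of $\Lambda$ keeps $h\le h(0)+1$, so (11) persists. Since $\Lambda\ge-1$, after finitely many returns $h<h_0$. At that time $\|c\|_5\le C_1\varepsilon H=o(1)$, and Lemma 3 applies. ∎

### C. Non-Lorentzian initial data

*Proof of Theorem 2(ii).* We show that the solution eventually has small shape and energy $O(H_0)$, where $H_0=K^{\eta_0}$.

*The shape becomes small.* Start from the given frame and evolve it by (6) with $\alpha=\beta=0$, without centring. This is a Riccati equation for $v+iw$ that preserves the upper half-plane, so the frame exists for all times. The lower bound on $\nu$ gives

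$$a^2=n\nu_0/\nu\le CH_0(1+\|c\|_5).$$

By (7) and (10),

$$\frac d{dt}\|c\|_5\le\gamma n\Big[-\tfrac12\|c\|_5+C\varepsilon H_0(1+\|c\|_5)^2\Big].$$

The bracket is at most $-\|c\|_5/4$ when $C'\varepsilon H_0\le\|c\|_5\le2H_0$. Hence $\|c\|_5\le H_0$ for all times. Eventually $\|c\|_5\le C'\varepsilon H_0$, provided that $\int^\infty n\,dt=\infty$.

Suppose this integral were finite. Since $r=nw$ is bounded below, $\int^\infty dt/w$ would be finite too. Equation (7) gives, with a constant depending on $K$,

$$\frac d{dt}\sum_{m\ge1}\frac{\mathrm{Im}\,c_m}{m}=r-w+O(n).$$

The sum and $r$ are bounded, so $\int_0^tw=O(t)$. This contradicts $t^2\le\int_0^tw\int_0^tw^{-1}$.

*The energy becomes moderate.* At late times we may now use the centred frame. In it $\|c\|_5\le C\varepsilon H_0$ and $a^2\le CH_0$. Equations (9) give

$$\dot a=-p+O(\gamma a),\qquad \dot p\le a+C\gamma|p|.$$

Let $C''$ be large. If $p<-C''\sqrt{H_0}$ at some late time, then $p<-C''\sqrt{H_0}/2$ during the next unit of time, and $a$ exceeds its bound. If $p>C''\sqrt{H_0}$, the same argument applies backward in time. So $|p|\le C\sqrt{H_0}$.

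It follows that $b$ changes by a bounded factor on $\tau$-intervals of length $H_0^{-1/2}$. Integrating $p'\le CH_0-b^2$ over such an interval gives $b^2\le CH_0$. Finally $q=2\log(jb)\le C\log K$. Thus $h\le CH_0$ at all late times.

Now (11) eventually holds, and Lemmas 4 and 3 conclude as before. ∎

## V. Emergence of collective oscillations

Assume the hypothesis of Theorem 3. Then $\theta\ge\theta_c(1-\eta)^{-2}$, so $\gamma=O(\varepsilon)$. Take $H=2h_*\sim\log K$. Constants may depend on $\eta$.

The damping $\gamma$ can now be much smaller than $\varepsilon^2$. The higher harmonics therefore cannot simply be treated as errors.

### A. The return map

We work where $|u|$ is comparable to $h_*$, and write

$$u=Re^{i\psi},\qquad c_m=\varepsilon^2e^{im\psi/2}y_m\quad(m\ge3),$$

with $\psi\in\mathbb R$. For $x=(q,p,\psi,R)$, equations (7)–(9) take the form

$$x'=F(x,y)+\gamma\varepsilon\,g(x,y),\qquad y'=\gamma\mathcal L(x,y)\,y+\gamma f(x,y). \tag{15}$$

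Here $F$ is the vector field

$$\begin{aligned}
q'&=2p+\gamma a,& p'&=-U_q-\rho-\tfrac12\gamma ap,\\
\psi'&=4b+\frac{\gamma a^3\sin\psi}{2R},& R'&=-2\gamma aR-\tfrac12\gamma a^3\cos\psi,
\end{aligned} \tag{16}$$

with the exact value $\rho=2\varepsilon R\cos\psi+2\varepsilon^2\mathrm{Re}\sum e^{im\psi/2}y_m$. Restricted to the modes $m\ge3$,

$$\begin{aligned}\gamma\mathcal L&=i(2b-\psi'/2)N+ae^{-iN\psi/2}(\gamma nB+dY^2-\alpha X-\beta Y)e^{iN\psi/2},\\ \gamma f&=\varepsilon^{-2}ac_2\,e^{-iN\psi/2}(dY^2-\alpha X-\beta Y)e_2 .\end{aligned}$$

The conjugation only multiplies each of the five diagonals by a phase.

By (8) and (11), the functions $g$, $f$ and the scalar coefficients of $\mathcal L$ are $\tilde O(1)$, with Lipschitz constants $\tilde O(1)$ in $x$. With respect to $\|y\|_1$, the Lipschitz constant is $\tilde O(1)$ for $g$, and $\tilde O(\varepsilon)$ for $f$ and the coefficients of $\mathcal L$.

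Consequently $\|y'\|_3=\tilde O(\gamma)$. For the difference of two solutions satisfying (11), the bounds (10) give

$$\begin{aligned}\|\delta y\|_3'&\le\big(-\tfrac14\gamma a+\tilde O(\gamma\varepsilon)\big)\|\delta y\|_3+\tilde O(\gamma)|\delta x|,\\ \|\delta y'\|_1&\le\tilde O(\gamma)\big(|\delta x|+\|\delta y\|_3\big).\end{aligned} \tag{17}$$

Over one period, the argument of Section III D then gives

$$|\delta x|\le\tilde O(1)|\delta x(0)|+\tilde O(\varepsilon)\|\delta y(0)\|_3,$$

and the same bound for the difference of the return times $\tau_+$.

Use the coordinates $\xi=(\psi,h,R)$ on the section. Near $h_*$, the angle $\psi$ gains about $2\pi$ per return. We therefore describe the returned state by $\psi_+=\psi(\tau_+)-2\pi$ and $y_+=Sy(\tau_+)$, where $(Sy)_m=(-1)^my_m$. Since $T\to\pi$, (17) yields

$$\begin{aligned}\|\delta y_+\|_3&\le(1-\tfrac\gamma2)\|\delta y\|_3+\tilde O(\gamma)|\delta\xi|,\\ \|\delta y_+-S\delta y\|_1&\le\tilde O(\gamma)\big(|\delta\xi|+\|\delta y\|_3\big).\end{aligned} \tag{18}$$

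Let $\mathcal P(\xi,y)$ be the return map of (16) with $y$ frozen, with the same shift of $\psi$. We claim that

$$\xi_+=\mathcal P(\xi,y)+\mathcal E(\xi,y),\qquad |\mathcal E|+\mathrm{Lip}\,\mathcal E=\tilde O(\gamma\varepsilon), \tag{19}$$

where the Lipschitz constant refers to $|\delta\xi|+\|\delta y\|_3$.

To see this, let $Q(x,y)$ be the final point on the section of the frozen trajectory through $x$. The lift of $\psi$ distinguishes this point from the initial one. We have $D_xQ\cdot F=0$, and $D_xQ$ has size and Lipschitz constant $\tilde O(1)$. Differentiating $Q(x(\tau),y(0))$ along (15) gives the nonlinear variation-of-constants formula

$$\mathcal E=\int_0^{\tau_+}D_xQ\,\big[F(x,y(\tau))-F(x,y(0))+\gamma\varepsilon g\big]\,d\tau .$$

The difference of the two values of $F$ is $\varepsilon^2$ times a linear function of $y(\tau)-y(0)$. By (17), the bracket is $\tilde O(\gamma\varepsilon)$, and so is its Lipschitz constant with respect to the initial data. This proves (19).

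Finally, integrate $\psi'$, $h'$ and $R'$ along (16), as in (13). The components of $\mathcal P(\xi,y)-\xi$ are

$$\begin{aligned}
\psi:&\quad \Omega(h)-2\pi+\tilde O(\varepsilon),\\
h:&\quad \varepsilon R\,\mathrm{Re}(Ge^{i\psi})-\gamma L+\tilde O(\varepsilon^2),\\
R:&\quad -\gamma\big[2TR+\tfrac12\mathrm{Re}(\overline Me^{i\psi})\big]+\tilde O(\gamma\varepsilon).
\end{aligned} \tag{20}$$

The frozen flow is $\tilde O(\varepsilon)$-close to the unperturbed one in $C^1$, so the remainders keep their bounds after one derivative in $\xi$. The three rows of $D_y\mathcal P$ have norms $\tilde O(\varepsilon^2)$, $\tilde O(\varepsilon^2)$ and $\tilde O(\gamma\varepsilon^2)$ with respect to $\|\cdot\|_1$.

### B. Existence and scaling laws

Put $\hat R=R/h_*$. For $|h-h_*|\le H^{-2}$, Lemma 2 together with (19) and (20) gives

$$\Big(\frac{h_+-h}{\varepsilon h_*},\frac{R_+-R}{\gamma h_*}\Big)=\Big(4\kappa\hat R\sin\psi-\frac\pi\theta,\ -2\pi\hat R-\frac\pi4\cos\psi\Big)+o(1). \tag{21}$$

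By (5), the leading term vanishes at

$$\hat R_*=-\tfrac18\cos\psi_*,\qquad \sin2\psi_*=-\Big(\frac{\Delta_0}{\Delta_c}\Big)^2,\qquad \frac{3\pi}4<\psi_*<\pi . \tag{22}$$

Its Jacobian $\mathcal J$ at this point has determinant $\pi\kappa\cos2\psi_*$, which is bounded below in terms of $\eta$.

Let $\mathcal D$ be the set on which $|h-h_*|\le H^{-2}$, $\|y\|_5\le C_2H^2$, and $(\psi,\hat R)$ lies in a closed disc of small fixed radius about $(\psi_*,\hat R_*)$. It is convex, and compact when $y$ carries the norm $\|\cdot\|_3$. Consider the continuous map

$$\begin{gathered}h\mapsto h-\frac{\psi_+-\psi}{\Omega_h(h_*)},\qquad y\mapsto y_+,\\ (\psi,\hat R)\mapsto(\psi,\hat R)-\mathcal J^{-1}\Big(\frac{h_+-h}{\varepsilon h_*},\frac{R_+-R}{\gamma h_*}\Big).\end{gathered}$$

The image of $h$ is $h_*+o(H^{-2})$, by (20) and Lemma 2(d). The ball for $y$ is preserved by (11), and the disc is preserved by (21). So the map sends $\mathcal D$ into itself. Schauder's theorem gives a fixed point, which is a periodic solution of (1). By (21), it satisfies $(\psi,\hat R)=(\psi_*,\hat R_*)+o(1)$.

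This solution follows the orbit of energy $h_*+o(1)$ to within $\tilde O(\varepsilon)$, and $\|c\|_5=\tilde O(\varepsilon)$. In the original units its period is $(\pi+o(1))/\sqrt I$. The number of spikes per neuron and period is

$$\frac1\pi\int nb\,d\tau=\frac{\Omega}{4\pi}+o(1)\to\frac12 .$$

Moreover $\nu=\nu_0nj^2b^2=\nu_0n/a^2$. By Appendix A, $\max b\to b_*$ and $\max a^2\sim h_*\sim\frac12\log K$. This proves (4).

### C. Stability

Let $\mathcal A=D_\xi\mathcal P$ at the fixed point, and measure $h$ in units of $\sqrt\varepsilon$. By (20),

$$\mathcal A=1+\sqrt\varepsilon\,\mathcal A_0+\tilde O(\varepsilon),\qquad
\mathcal A_0=\begin{pmatrix}0&\Omega_h&0\\a_1&0&a_2\\0&0&0\end{pmatrix}.$$

More precisely, the last row of $\mathcal A-1$ is $\gamma[(a_3,0,a_4)+\tilde O(\sqrt\varepsilon)]$. Up to $o(1)$,

$$\frac{a_1}{h_*}=-\frac\kappa2\cos^2\psi_*,\qquad a_2=4\kappa\sin\psi_*,\qquad \frac{a_3}{h_*}=\frac\pi4\sin\psi_*,\qquad a_4=-2\pi .$$

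*The three finite-dimensional multipliers.* The eigenvalues of $\mathcal A_0$ are $0$ and $\pm i\sqrt{-\Omega_ha_1}$. They are separated by at least a constant, and the eigenbasis has condition number $\tilde O(1)$. Hence $\mathcal A$ has a real eigenvalue $\lambda_0$, a conjugate pair $\lambda_\pm$, and an eigenbasis with condition number $\tilde O(1)$.

The eigenvector of $\lambda_0$ is $(-a_2/a_1,0,1)+\tilde O(\sqrt\varepsilon)$. The last row of the eigenvalue equation gives

$$\lambda_0=1+\gamma\Big(a_4-\frac{a_2a_3}{a_1}+o(1)\Big)=1-2\pi\gamma\big(1-\tan^2\psi_*+o(1)\big).$$

The expansion of $\mathcal A$ is too coarse to determine $|\lambda_\pm|$, so we use Liouville's formula. With respect to $R\,dq\,dp\,d\psi\,dR$, the field (16) has divergence exactly $-5\gamma a$. Its flux through the section has density $R(1+\rho/U_q)$ in the coordinates $\xi$.

At the fixed point, $\mathcal P-\xi=\tilde O(\gamma\varepsilon)$ in the unscaled coordinates, and $\|Sy-y\|_3=\tilde O(\gamma)$. The flux densities at departure and return therefore have ratio $1+\tilde O(\gamma\varepsilon)$. Thus $\det\mathcal A=1-5\pi\gamma(1+o(1))$, and

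$$|\lambda_\pm|^2=\frac{\det\mathcal A}{\lambda_0}=1-\pi\gamma\big(3+2\tan^2\psi_*+o(1)\big).$$

By (22), $\tan^2\psi_*$ is bounded away from $1$ from below. So $\mathcal A$ contracts the eigenbasis norm $|\cdot|_*$ by a factor $1-c_\eta\gamma$. In terms of the unscaled coordinates,

$$|\delta\xi|\le\tilde O(1)|\delta\xi|_*,\qquad |\delta\xi|_*\le\tilde O(\varepsilon^{-1/2})|\delta\xi|.$$

*The higher harmonics.* Define $\Gamma=(\pm1-\mathcal A)^{-1}D_y\mathcal P$ on the eigenspaces $S=\pm1$. Then

$$\Gamma S=\mathcal A\Gamma+D_y\mathcal P .$$

We claim that $|\Gamma y|_*\le\tilde O(\varepsilon)\|y\|_1$. For $S=-1$ this is immediate. For $S=1$, divide the rows of $\mathcal A-1$ by $\sqrt\varepsilon$, $\sqrt\varepsilon$ and $\gamma$. The resulting matrix has inverse $\tilde O(1)$, because

$$a_1a_4-a_2a_3=h_*\big(\pi\kappa\cos2\psi_*+o(1)\big).$$

The rows of $D_y\mathcal P$, scaled and divided in the same way, are $\tilde O(\varepsilon)$. This proves the claim.

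Now let $(\delta\xi,\delta y)$ be a deviation from the fixed point, with $\|y+\delta y\|_5\le2C_2H^2$. This bound is preserved by the flow. Put $\omega=\delta\xi-\Gamma\delta y$. Then

$$\omega_+=\mathcal A\omega+\Gamma(S\delta y-\delta y_+)+\delta\mathcal E+o(|\delta\xi|+\|\delta y\|_3),$$

where the last term is the Taylor remainder of $\mathcal P$ at fixed $K$. In a small enough neighbourhood, (18) and (19) give

$$\begin{aligned}
|\omega_+|_*&\le(1-c_\eta\gamma)|\omega|_*+\tilde O(\gamma\sqrt\varepsilon)\big(|\omega|_*+\|\delta y\|_3\big),\\
\|\delta y_+\|_3&\le(1-\tfrac\gamma3)\|\delta y\|_3+\tilde O(\gamma)|\omega|_* .
\end{aligned}$$

Hence $|\omega|_*+\varepsilon^{1/4}\|\delta y\|_3$ shrinks by a factor $1-c'_\eta\gamma$ at every return. Data close to the orbit in $\|\cdot\|_5$ reach the section inside this neighbourhood, by continuous dependence. This proves stability and completes the proof of Theorem 3. ∎

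## VI. Conclusions

At large in-degree, a heterogeneity $\Delta_0$ independent of $K$ already stabilizes the asynchronous state, whereas the COs survive up to $\Delta_c\propto K^{1/8}$. This corresponds to a spread of order $K^{5/8}$ in the in-degrees. Throughout the range of Theorem 3, the period and amplitude of the COs do not depend on $\Delta_0$ to leading order. The heterogeneity instead turns the phase (22) of the second harmonic, until no phase can compensate the energy loss.

In a centred frame, $c_2$ is the second circular cumulant. The proof therefore shows that two cumulants, taken in that frame, give the exact asymptotic threshold of the full hierarchy. The bistability proved here does not conflict with the supercritical transition reported in [6] at $K=400$ and $i_0=0.006$, where $\varepsilon$ is large.

The theorems concern the mean-field equation (1), and we have not derived it from the spiking network. We have not constructed COs for $\Delta_0<(\log K)^{C_0}$. Above $\Delta_c$, we have not excluded attractors outside the classes of Theorem 2, such as nearly synchronous states whose rate falls below $K^{-\eta_0}$ between bursts.

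## Appendix A: Proof of Lemma 2

**(a)** On the orbit, $a^2$, $b^2$, $p^2$, $|q|$ and all derivatives of $U$ are $O(H)$. For $|q|\ge1$, $|U_q|$ is bounded below, and for $|q|\le1$, $|p|$ is bounded below. So the period is $O(\sqrt H)$.

The variational equation is $\delta q''=-2(a^2+b^2)\delta q$. Put $\lambda=a^2+b^2+1/H$ and $\mathcal Q=(\delta q')^2+2\lambda\,\delta q^2$. Then

$$|\mathcal Q'|\le\big(2H^{-1/2}+|\lambda'|/\lambda\big)\mathcal Q .$$

The function $\lambda$ is convex in $q$ and lies in $[1/H,CH]$. Hence $\log\lambda$ has total variation $O(\log H)$ per period, and first derivatives of the flow are $\tilde O(1)$. Higher derivatives follow by variation of constants. The bounds on the five integrals follow because the section is transversal.

**(b)** Since $a'=-ap$,

$$T=2\int\frac{da}{\sqrt{h-U}},\qquad L=4\int\sqrt{h-U}\,da,\qquad U=a^2-2\log a-1+(ja)^{-2}.$$

Put $a=\sqrt h\,s$. The function $(h-U)/h$ is concave in $s$ and tends to $1-s^2$ locally uniformly on $s>0$, uniformly in $j$. Between its zeros, concavity bounds it below by a constant times the distance to the nearer zero. So the integrals converge, giving $T\to\pi$ and $L/h\to\pi$. Also $\max a^2\sim h$.

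Integrating $(ap)'=-ap^2-a+a^3-ab^2$ gives

$$\oint a^3d\tau=\frac L2+T+\frac{\Omega}{4j},$$

and $\Omega\le4\pi$ by (c).

**(c)** Let $b_0=\max b$, so that $b_0^2\le h$. Direct differentiation shows that $f=d(b^2)/d\phi=pb/2$ satisfies

$$\frac{d^2f}{d\phi^2}+\Big(\frac14+\frac1{8b^2}\Big)f=0 .$$

Consecutive zeros of $f$ are $\Omega/2$ apart. Sturm comparison gives

$$\Omega\le4\pi\Big(1+\frac1{2b_0^2}\Big)^{-1/2}. \tag{A1}$$

**(d)** We have $h=b_0^2+2\log(jb_0)-1+(jb_0)^{-2}$. Substituting $b=b_0s$,

$$\Omega=8\int\frac{ds}{\sqrt{1-s^2-2b_0^{-2}\log s-j^{-2}b_0^{-4}(s^{-2}-1)}},$$

where the integral runs over the interval on which the radicand is positive. Suppose $\Omega\to2\pi$. Then $b_0$ is bounded below by (A1). It is also bounded above, since $b_0\to\infty$ would give $\liminf\Omega\ge4\pi$ by Fatou's lemma.

It therefore suffices to let $j\to\infty$ with $b_0\to b_\infty\in(0,\infty)$. Then $h=2\log j+O(1)$. Measure $\tau$ from the maximum of $b$, and split the orbit at $b=j^{-1/2}$.

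On the part where $b\ge j^{-1/2}$, we have $a^2\le1/j$ and

$$(\log b)''=-1-b^2+a^2\le-\tfrac12 .$$

So $b\le b_0e^{-\tau^2/4}$, and $b$ converges locally uniformly to a solution of $(\log b)''=-1-b^2$. On this part $\int(1+|\tau|)(a^2+b^2)\,d\tau$ is bounded. The variational equation and Gronwall's inequality then give $|\partial q/\partial b_0|\le C(1+|\tau|)$.

By (a), the rest of the orbit contributes $O(j^{-1/2}\log^Cj)$ to $\Omega$, to $\partial\Omega/\partial b_0$, and to $\oint\log(b/b_0)e^{i\phi}d\phi$. Dominated convergence now gives

$$\Omega\to2\Phi_{b_\infty}(1),\qquad \frac{\partial\Omega}{\partial b_0}\to2\,\partial_b\Phi_b(1)\big|_{b=b_\infty}>0 .$$

Thus $\Omega\to2\pi$ exactly when $b_0\to b_*$. Since $dh/db_0\to2b_\infty+2/b_\infty$, the statements about $h_*$ and $\Omega_h$ follow.

Assume now that $b_0\to b_*$. The first part of the orbit contributes $o(1)$ to $M$ and to $\oint a^3d\tau$, while $e^{-i\phi}\to1$ uniformly on the second. By (b), $M/h\to\pi/2$.

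Finally, integration by parts in $G=-2\oint e^{i\phi}dq$ gives

$$G=2(q_{\max}-q_{\min})(e^{i\Omega}-1)+4i\oint\log(b/b_0)\,e^{i\phi}\,d\phi .$$

The first term is $O(h|\Omega-2\pi|)$. In the limit, $b$ is symmetric about $\phi=\pi$, and $\phi=\Phi_{b_*}(b/b_*)$ on the rising half. The second term therefore tends to

$$8i\int_0^1\log s\,\cos\Phi_{b_*}(s)\,d\Phi_{b_*}(s)=-8i\int_0^1\sin\Phi_{b_*}(s)\,\frac{ds}s=-4i\kappa .\qquad∎$$
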